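\documentclass[11pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\LLM}{\mathrm{LLM}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\DReg}{\text{\rm D-Regret}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\clip}{\mathrm{clip}}

\title{Do Imperfectly Trained LLM Agents Have Regret?\\
A Sharp Accuracy Threshold for Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Park, Liu, Ozdaglar and Zhang proved that a large language model (LLM) pre-trained on stationary Gaussian tasks has no regret against adversarial losses, provided that it fits the pre-training distribution \emph{exactly}. We ask how much error this conclusion tolerates, with $d$ actions and $T$ rounds. For softmax Transformers of any fixed depth, with bounded weights and analytic activations, we show that excess cross-entropy $(dT)^{-C\log T}$ guarantees regret $O(\sqrt{T\log d})$ on every loss sequence. This is sharp up to the constant $C$: some one-layer Transformer has excess cross-entropy $(dT)^{-(\log T)/10}$ and linear regret. For an arbitrary model with excess cross-entropy $\varepsilon$, a bootstrapped prompt gives regret $O(\sqrt{\log d}\,(\sqrt T+T\varepsilon^{1/(d+2)}))$. Finally, the same threshold governs the unsupervised \emph{regret-loss}, whose single-trajectory version had been analyzed only for one attention layer. At any fixed depth, its approximate minimizers have regret $\sqrt{2T\log d}$ plus lower-order terms, which is minimax optimal including the constant. Quasi-polynomially many training samples suffice for both losses.
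\end{abstract}

\section{Introduction}

An LLM agent is trained on one distribution of texts, and then faces environments and opponents that need not follow that distribution. Park et al.\ \cite{park} proposed judging such agents by their \emph{regret}, and explained why it can be small. Their main theorem, on the emergence of no-regret behavior, shows that a model maximizing the likelihood of a stationary Gaussian corpus executes follow-the-perturbed-leader (FTPL). It therefore has sublinear regret even when the losses are adversarial.

That theorem requires the model to reproduce the data distribution exactly, which no finite sample can ensure. The requirement is hard to relax by a change of measure. Log-likelihood is an average over typical histories, whereas an adversary may produce histories that are exponentially unlikely in the corpus. This leads to our question:

\begin{center}
\emph{How accurately must a model fit its stochastic training data\\
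before it is guaranteed to have no regret against an adversary?}
\end{center}

\paragraph{Contributions.}
First, for smooth Transformers we replace exact fit by excess cross-entropy $(dT)^{-C\log T}$ (Theorem~\ref{thm:main}). This covers all four feedback settings of \cite{park}, with the same or better rates. Second, we prove a matching lower bound, and show that with ReLU activations even an exponentially small error is not enough (Theorem~\ref{thm:lower}). Third, we extend the full-information guarantee of \cite{park} to every model and every error level, by resampling the prompt (Theorem~\ref{thm:boot}). Fourth, we identify the global minimizer of the squared regret-loss on Gaussian data, and show that multi-layer Transformers that approach it are asymptotically minimax optimal (Theorem~\ref{thm:rl}). Finite-sample guarantees follow for both losses (Corollary~\ref{cor:samples}).

\subsection{Related Work}

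\paragraph{Pre-training for decision-making.}
The link between Gaussian posterior sampling and FTPL goes back to Gopalan \cite{gopalan}. Lee et al.\ \cite{lee} and Lin et al.\ \cite{lin} studied supervised pre-training for stochastic environments, and the latter gave finite-sample bounds averaged over the training prior. Mohri et al.\ \cite{mohri} showed that any next-token predictor can be \emph{modified}, at a small cost in total variation, to have low adversarial regret. We ask instead when \emph{every} accurate model already has low regret.

\paragraph{Regret-loss training.}
The guarantee of \cite{park} for general models lets the number $N$ of trajectories inside the loss tend to infinity. For $N=1$, they characterize the global optimum of one linear attention layer, with policies in a ball. Park and Ozdaglar \cite{po} treat the simplex, and show that one layer has a \emph{stationary point} that implements Hedge. Our result concerns all approximate global minimizers, with $N=1$, on the simplex and at any fixed depth.

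\paragraph{Extrapolation.}
Kalavasis et al.\ \cite{kzz} proved transfer inequalities for low-degree polynomials and applied them to linear attention. This is the closest precedent for our approach. Tong et al.\ \cite{tong} use the real-analyticity of Transformers to study prompts outside the training support. Our Lemma~\ref{lem:ball} combines Minsky--Papert symmetrization \cite{mp} with Taylor extrapolation after a change of variable, as in Barvinok's interpolation method \cite{barvinok}. Decision-making adds a difficulty: action labels constrain the model's scores only on the rare prompts where two actions are nearly tied.

\paragraph{Online learning.}
We use the Gaussian smoothing analysis of Abernethy et al.\ \cite{alst} and the implicit exploration of Koc\'ak et al.\ \cite{kocak}. Li and Tewari \cite{lt} proved an $O(\sqrt{dT\log d}\log T)$ bandit bound for Gaussian FTPL. Our dynamic-regret rates exploit the absence of observation noise, as in Wei et al.\ \cite{whl}, and we do not claim those rates as new. The algorithm that emerges from the regret-loss is random playout \cite{rss,tn}.

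\section{Preliminaries}

\paragraph{Notation.}
Logarithms are natural. We assume $d,T\ge2$ and $\log d\le T$, since otherwise our regret bounds are trivial. Put $\lambda=\sqrt{2\log d}$. We write $\varphi,\Psi$ for the standard normal density and distribution function, and $Z\sim\cN(0,I_d)$. The Gaussian \emph{quantal response} to scores $u\in\RR^d$ is
\[
Q_i(u)=\PP\big(i=\arg\max\nolimits_j(u_j+Z_j)\big).
\]
Matrix norms are $\ell_\infty\to\ell_\infty$ operator norms, and $\clip$ truncates each coordinate to $[-1,1]$. The letter $C$ and the symbol $O(\cdot)$ denote constants that depend only on the fixed parameters $\sigma,\rho,B,\chi$ introduced below. The value of $C$ may change between occurrences.

\subsection{Online Learning \& Regret}

In round $t$ the agent picks a distribution $\pi_t$ on $[d]$, and the environment picks $\ell_t\in[-1,1]^d$. With $L_t=\sum_{s\le t}\ell_s$, define
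\[
\Reg=\sum_{t=1}^T\langle\pi_t,\ell_t\rangle-\min_iL_{T,i},\qquad
\DReg=\sum_{t=1}^T\big(\langle\pi_t,\ell_t\rangle-\min_i\ell_{t,i}\big).
\]
We let $V_T$ be an upper bound on $\sum_{t<T}\|\ell_{t+1}-\ell_t\|_\infty$. Under full information the agent sees $\ell_t$. Under bandit feedback the losses are fixed in advance, and the agent sees only $\ell_{t,a_t}$ for $a_t\sim\pi_t$.

A \emph{model} maps each prompt $\ell_{1:t}\in\RR^{d\times t}$, $t\in[T]$, measurably to a distribution $\LLM(\ell_{1:t})$ on $[d]$. On the \emph{raw history}, it plays the uniform $\pi_1$ and then $\pi_{t+1}=\LLM(\ell_{1:t})$.

\subsection{Pre-Training}

We use the pre-training distribution of \cite{park}. A task is $z\sim\cN(0,\sigma^2I_d)$. Given $z$, the prompt consists of independent vectors $\ell_s\sim\cN(z,\sigma^2I_d)$, and the label is $\arg\min_iz_i$. The posterior of $z$ is $\cN\big(\frac{L_t}{t+1},\frac{\sigma^2}{t+1}I_d\big)$, so the conditional law of the label is $Q(u_t^\star)$, where
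\[
u_t^\star=-\frac{L_t}{\sigma\sqrt{t+1}}.
\]
The \emph{pre-training error} of a model is its excess cross-entropy on the label,
\[
\err=\max_{t\in[T]}\EE\,\KL\big(Q(u^\star_t)\,\|\,\LLM(\ell_{1:t})\big).
\]
The hypotheses of the emergence theorem of \cite{park} force $\err=0$.

\subsection{Self-attention \& Transformers}

Fix $B\ge1$ and a real-analytic $\chi:\RR\to\RR$, such as GELU, SiLU or the sigmoid. A \emph{smooth Transformer} first embeds the prompt into tokens $h_s$ with coordinates in $[-1,1]$. Each coordinate is a constant or a $T^B$-Lipschitz function of one entry of the prompt. It then applies at most $B$ blocks of the following kinds.
\begin{itemize}
\item \emph{Attention:} $h_s\leftarrow h_s+W_0\big(\sum_r\alpha^b_{sr}V_bh_r\big)_b$, where the heads $b$ are concatenated and $\alpha^b_{sr}\propto p^b_{sr}\exp(h_s^\top J_bh_r)$ sums to one over $r$. The arbitrary probability vectors $p^b_{s\cdot}$ encode masks and positional biases. We require $|h^\top J_bh'|\le B\|h\|_\infty\|h'\|_\infty$ for real $h,h'$. Linear attention, $\alpha^b_{sr}=p^b_{sr}h_s^\top J_bh_r$, is also allowed.
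\item \emph{MLP:} $h_s\leftarrow h_s+W_2\chi(W_1h_s+b_1)+b_2$.
\item \emph{Normalization:} a chosen set of coordinates of $h_s$ is divided by $(B^{-1}+\text{their mean square})^{1/2}$.
\end{itemize}
The norms of $V_b,W_0,W_1,W_2$ and the entries of $b_1,b_2$ are at most $B$ in absolute value. A linear read-out of norm at most $T^B$ maps the last token to scores $u\in\RR^d$, and the output is $Q(u)$. The width and the numbers of heads and tokens are unrestricted, and the weights may depend on $t$. Our upper bounds use only the following property.

\begin{definition}[Regular model]
Let $0<\rho\le1$. A model is $(\rho,B)$-regular if, at each prompt length, it equals $Q(u(x))$ with $u(x)=Ax+G(E(x))$, where:
\begin{itemize}
\item $A$ is linear and $\|A\|\le T^B$;
\item $E$ takes values in some cube $[-1,1]^m$, and each of its coordinates is a $T^B$-Lipschitz function of one entry of $x$;
\item $G$ extends holomorphically, with $\|G\|_\infty\le T^B$, to the open $\ell_\infty$-neighborhood of radius $\rho$ of $[-1,1]^m$ in $\mathbb C^m$.
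\end{itemize}
\end{definition}

The exact model $Q(u_t^\star)$ is regular, with $G=0$. Appendix~\ref{app:reg} proves the following.

\begin{proposition}\label{prop:reg}
Every smooth Transformer is $(\rho,B')$-regular, where $\rho,B'$ depend only on $B,\chi$.
\end{proposition}

\section{Do Imperfectly Pre-Trained Models Have Regret?}\label{sec:pre}

\subsection{Emergence of No-Regret Behavior without Exact Fit}

\begin{theorem}[Robust emergence of no-regret behavior]\label{thm:main}
There is $C=C(\sigma,\rho,B)$ such that every $(\rho,B)$-regular model with
\[
\err\le(dT)^{-C\log T}
\]
satisfies
\begin{equation}\label{eq:uniform}
\|\LLM(\ell_{1:t})-Q(u_t^\star)\|_1\le T^{-2}\qquad\text{for all }t\in[T]\text{ and }\ell_{1:t}\in[-1,1]^{d\times t}.
\end{equation}
Consequently, the following hold for every loss sequence.
\begin{enumerate}
\item[(1)] With full information and the raw history, $\Reg\le(\sigma+2/\sigma)\sqrt{2T\log d}+1$.
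\item[(2)] With full information, $\DReg=O(V_T+\sqrt{T\log d})$.
\item[(3)] With bandit feedback, $\EE[\Reg]=O\big(\sqrt{dT}\,(\log d\,\log T)^{1/4}\big)$.
\item[(4)] With bandit feedback and known $V_T$, $\EE[\DReg]=O\big(\sqrt{dT(V_T+1)}\big)$.
\end{enumerate}
Parts (2)--(4) use the model through the simple algorithms of Appendix~\ref{app:main}. If every $G$ is a polynomial of degree at most $k$, where $k\ge1$, then $\err\le(dT)^{-Ck}$ suffices.
\end{theorem}

For comparison, under exact fit the algorithms of \cite{park} give bounds of order
\[
\sqrt{T\log d},\qquad (V_T\log d)^{1/3}T^{2/3},\qquad d\sqrt{T\log d}\,\log T,\qquad (d^2T^2V_T)^{1/3}\sqrt{\log d}\,\log T .
\]
Our hypothesis can be met by Transformers: for large $T$, one attention block achieves $\err\le e^{-T^2/C}$ (Lemma~\ref{lem:real}). The polynomial case covers linear attention of any fixed depth. Since (1) holds for every sequence, such models playing a repeated game reach an $O(\sqrt{(\log d)/T})$-approximate coarse correlated equilibrium \cite{cbl}. Appendix~\ref{app:soft} gives a version with the usual softmax output and non-Gaussian data.

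To prove \eqref{eq:uniform}, we take an adversarial prompt $x$ and a training prompt $y$ on which two given actions are nearly tied for the lead. Copying $O(\log T)$ entries of $x$ into $y$ gives prompts that are still likely enough, and still close enough to a tie, for the loss to control the score difference. Analytic continuation then carries this control to $x$.

\subsection{Very Accurate Models Can Still Have Regret}

\begin{theorem}[The threshold is sharp]\label{thm:lower}
For $T$ large enough in terms of $\sigma$, there is a smooth Transformer with $B=4$, one attention block and one sigmoid MLP with $O(\log T)$ hidden units, such that
\[
\err\le(dT)^{-(\log T)/10},
\]
but $\Reg\ge T$ on the raw history of some loss sequence. With one ReLU unit as the MLP, the same regret occurs with $\err\le e^{-T/40}$.
\end{theorem}

Thus $(dT)^{-\Theta(\log T)}$ is the accuracy needed to guarantee either sublinear or optimal regret. The proof, in Appendix~\ref{app:lower}, plants a trigger that is almost invisible on average. The same trigger construction works for any distribution of prompts.

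\subsection{Arbitrary Models with Bootstrapped Prompts}

Theorem~\ref{thm:lower} shows that some structure is needed when the model reads the raw history. None is needed if the prompt is resampled. In round $t$, the \emph{bootstrap of length $n$} draws $y_1,\dots,y_n$ independently from $\cN(\sigma L_{t-1}/T,\sigma^2I_d)$ and samples an action from $\LLM(y_{1:n})$. We let $\pi_t$ be the law of this action.

\begin{theorem}[Every model and every error]\label{thm:boot}
For any model with $\err\le\varepsilon$, there is a length $n=n(d,T,\varepsilon)\le T$ for which the bootstrap satisfies, on every loss sequence,
\[
\Reg\le3\sqrt{2\log d}\,\big(\sqrt T+4T\varepsilon^{1/(d+2)}\big).
\]
\end{theorem}

The case $\varepsilon=0$ recovers the full-information rate of \cite{park}, and $\varepsilon\le T^{-(d+2)/2}$ preserves it. The proof is in Appendix~\ref{app:boot}.

\section{Provable No-Regret Behavior from the Regret-Loss at Any Depth}\label{sec:rl}

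\subsection{Approximate Minimizers Are Asymptotically Minimax Optimal}

We take the regret-loss of \cite{park} with $N=1$ and $h(x)=x^2$. That is, $\cL=\EE[\Reg^2]$, where the $\ell_t\sim\cN(0,I_d)$ are independent. Let $\cL^\star$ be its infimum over all measurable policies, and let
\[
\pi_t^\circ=Q\big(-L_{t-1}/\sqrt{T-t+1}\big).
\]

\begin{theorem}\label{thm:rl}
Every policy satisfies $\cL-\cL^\star=\sum_{t}\EE\|\pi_t-\pi^\circ_t\|_2^2$. Moreover, there is $C=C(\rho,B)$ such that every $(\rho,B)$-regular model with $\cL-\cL^\star\le(dT)^{-C\log T}$ satisfies, on the raw history of every sequence in $[-1,1]^d$,
\[
\Reg\le\sqrt{2T\log d}+C\big(\sqrt T+\log d\,\log T\big).
\]
\end{theorem}

The minimax regret is $(1+o(1))\sqrt{2T\log d}$ as $T\to\infty$ and then $d\to\infty$ \cite[Theorems 2.2 and 3.7]{cbl}, so the leading constant is optimal. Theorem~\ref{thm:lower} also holds with $\cL-\cL^\star$ in place of $\err$, so the threshold is again sharp. Proofs are in Appendix~\ref{app:rl}.

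\subsection{Generalization and Regret Guarantees}

Consider smooth Transformers with common $B,\chi$, indexed by a compact subset $\Theta$ of the unit ball of a $d_\theta$-dimensional normed space. As in \cite{park}, we assume Lipschitz dependence on the parameter: $\|u_\theta(x)-u_{\theta'}(x)\|_\infty\le T^B\|\theta-\theta'\|$ for all $x$. We also assume that the family contains the relevant one-block model of Lemma~\ref{lem:real}.

\begin{corollary}\label{cor:samples}
Let $T\ge C$, $\delta\in(0,1)$ and $N_T\ge d_\theta\,\delta^{-2}(dT)^{C\log T}$. With probability at least $1-\delta$ over $N_T$ independent pre-training tasks, every minimizer of the empirical cross-entropy, summed over prompt lengths, satisfies the conclusions of Theorem~\ref{thm:main}. The same holds for the empirical regret-loss and Theorem~\ref{thm:rl}.
\end{corollary}

\section{Concluding Remarks}

We determined, up to a constant in the exponent, the training accuracy that forces a smooth Transformer to have no regret. The answer is the same for supervised pre-training and for the regret-loss. Several limitations remain.
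\begin{itemize}
\item Our constants grow very quickly with the depth and the weight bound, so the results are asymptotic in nature.
\item We analyze all models of small loss, and not the dynamics of training. Gradient descent may avoid the models of Theorem~\ref{thm:lower} and need far fewer samples.
\item We do not claim that the exponent in Theorem~\ref{thm:boot}, or the logarithmic factor in Theorem~\ref{thm:main}(3), is optimal.
\end{itemize}

\appendix

\section{Deferred Background}

The facts in this section are standard; see \cite{alst}. Let $\Phi(x)=\EE\max_i(x_i+Z_i)$, so that $\nabla\Phi=Q$. Put $H=\nabla^2\Phi$ and $\Gamma=\operatorname{tr}H$. Write $\Phi_\zeta(x)=\zeta\Phi(x/\zeta)$ and $\Phi_0(x)=\max_ix_i$. For fixed $x$, let $F(s)=\prod_l\Psi(s-x_l)$ and $r_i(s)=(\varphi/\Psi)(s-x_i)$.

\begin{lemma}\label{lem:gauss}
For all $x\in\RR^d$:
\begin{enumerate}
\item[(a)] $H\one=0$, and $H_{ij}=-\int Fr_ir_j\le0$ for $i\ne j$.
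\item[(b)] $H_{ii}\le Q_i\sqrt{2\log(1/Q_i)}$, and $0\le\Gamma=\Phi-\langle x,Q\rangle\le\lambda$. Hence $\partial_\zeta\Phi_\zeta(x)=\Gamma(x/\zeta)$.
\item[(c)] $\sum_{i,j}|H_{ij}|\le2\lambda$. Hence $\|Q(x)-Q(x')\|_1\le2\lambda\|x-x'\|_\infty$.
\item[(d)] $Q_i(x)\le\exp(-(\max_jx_j-x_i)^2/4)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), use shift invariance and differentiate $Q_i=\int Fr_i$ in $x_j$. Let $I=\arg\max_i(x_i+Z_i)$. Differentiating the Gaussian density gives $H_{ii}=\EE[Z_i\one\{I=i\}]$. Thus $\Gamma=\EE Z_I=\Phi-\langle x,Q\rangle$, and $\EE Z_I\le\EE\max_iZ_i\le\lambda$. Jensen's inequality gives $e^{sH_{ii}/Q_i}\le e^{s^2/2}/Q_i$ for $s>0$, and optimizing $s$ finishes (b). By (a), $\sum_{i,j}|H_{ij}|=2\Gamma$, which gives (c). For (d), compare $i$ with the largest coordinate only.
\end{proof}

\begin{lemma}\label{lem:ftpl}
If $\pi_t=Q(-L_{t-1}/\zeta_t)$ with $0<\zeta_1\le\dots\le\zeta_T$, then $\Reg\le\lambda(\zeta_T+\sum_t1/\zeta_t)$.
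\end{lemma}
\begin{proof}
Set $\zeta_0=0$. By Taylor's theorem and Lemma~\ref{lem:gauss}(b,c),
\[
\Phi_{\zeta_t}(-L_t)-\Phi_{\zeta_{t-1}}(-L_{t-1})\le-\langle\pi_t,\ell_t\rangle+\lambda/\zeta_t+\lambda(\zeta_t-\zeta_{t-1}).
\]
Sum over $t$ and use $\Phi_0\le\Phi_{\zeta_T}$.
\end{proof}

\section{Deferred Results and Proofs in Section~\ref{sec:pre}}

\subsection{Proof of Proposition~\ref{prop:reg}}\label{app:reg}

Call a real map \emph{stable} if, for each $R\ge1$, it extends holomorphically to the complex $\ell_\infty$-neighborhood of radius $r$ of the real cube $\{\|h\|_\infty\le R\}$ and is bounded there by $\Lambda$, where $r,\Lambda>0$ depend only on $R,B,\chi$.

For real $h$ in the cube and $\|\Delta\|_\infty<r$, the Schwarz lemma shows that replacing $h$ by $h+\Delta$ changes a stable map by at most $2\Lambda\|\Delta\|_\infty/r$. A smaller neighborhood is therefore mapped into any prescribed neighborhood of the real cube of radius $\Lambda$. Hence a composition of at most $B$ stable maps is stable. It remains to check each block.

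For attention, take $r=1/(16BR)$. Each attention score changes by a complex number $\epsilon_l$ with $|\epsilon_l|\le4BRr+4Br^2\le1/2$. The weights become $\alpha_le^{\epsilon_l}/\sum_{l'}\alpha_{l'}e^{\epsilon_{l'}}$. The denominator has modulus at least $2-\sqrt e>0$, so the weights are holomorphic and have $\ell_1$ norm at most $5$, however many tokens there are. Linear attention is a polynomial whose weights have $\ell_1$ norm at most $4B(R+r)^2$.

For an MLP, the pre-activations lie within $Br$ of $[-B(R+1),B(R+1)]$, and $\chi$ extends boundedly to a complex neighborhood of this interval. For normalization, the radicand has real part at least $B^{-1}-r^2$, so it suffices to take $r^2\le1/(2B)$.

After the read-out, the scores are bounded by $\Lambda T^B\le T^{B'}$, because $T\ge2$. \qed

\subsection{Basic Lemmas}

Let $U_\rho=\{s\in\mathbb C:\operatorname{dist}(s,[0,1])<\rho\}$, and let $\one_S$ be the indicator vector of $S\subseteq[n]$.

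\begin{lemma}[Extrapolation from a Hamming ball]\label{lem:ball}
For $0<\rho\le1$ there are $C$ and $\kappa<1$, depending only on $\rho$, with the following property. If $g$ is holomorphic on $U_\rho^n$ and $|g|\le M$, then for all $k\ge1$,
\[
|g(\one)|\le CM\kappa^k+Cn^k\max_{|S|\le k}|g(\one_S)|.
\]
If $g$ is a polynomial of degree at most $k$, the first term can be dropped.
\end{lemma}
\begin{proof}
\textbf{Step 1. One variable.}
Let $\psi$ be the Riemann map from the unit disc onto $U_\rho$ with $\psi(0)=0$ and $\nu:=\psi^{-1}(1)\in(0,1)$. Let $f$ be holomorphic on $U_\rho$, with $|f|\le M$ and Taylor coefficients $a_j$ at $0$. The $m$-th coefficient of $f\circ\psi$ is $\sum_{j\le m}a_j\psi_{j,m}$, where $\psi_{j,m}$ is the $m$-th coefficient of $\psi^j$. By Cauchy's estimate this coefficient has modulus at most $M$, and $|\psi_{j,m}|\le2^j$. Truncating the series of $f\circ\psi$ at the point $\nu$ gives, for $k\ge0$,
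\begin{equation}\label{eq:onevar}
\Big|f(1)-\sum_{j\le k}c_{k,j}a_j\Big|\le\frac{M\nu^{k+1}}{1-\nu},\qquad |c_{k,j}|\le\frac{2^j}{1-\nu},
\end{equation}
where $c_{k,j}=\sum_{m\le k}\psi_{j,m}\nu^m$ does not depend on $f$.

\textbf{Step 2. Polynomial approximation.}
For $w\in\{0,1\}^n$, apply \eqref{eq:onevar} to $f(s)=g(sw)$. Here $a_j$ is the homogeneous part of degree $j$ of the Taylor series of $g$, evaluated at $w$. So there are polynomials $g_k$ of degree at most $k$ with $|g-g_k|\le CM\nu^k$ on $\{0,1\}^n$.

\textbf{Step 3. Symmetrization.}
Define
\[
P(s)=\sum_{S\subseteq[n]}s^{|S|}(1-s)^{n-|S|}g(\one_S),
\]
and define $P_k$ from $g_k$ in the same way. These are expectations under independent Bernoulli$(s)$ coordinates. Hence $\deg P_k\le k$, and $|P-P_k|\le CM\nu^k$ on $[0,1]$.

Bernstein's inequality states that a polynomial of degree at most $k$, bounded by $1$ on $[0,1]$, is bounded by $|\omega|^k$ at $\frac12+\frac14(\omega+\omega^{-1})$ when $|\omega|\ge1$. Therefore $|P_k-P_{k-1}|\le CM\nu^{k/2}$ on the filled ellipse given by $1\le|\omega|<\nu^{-1/2}$. So $P_k$ converges uniformly there to a holomorphic function bounded by $CM$. The limit equals $P$ on $[0,1]$, and hence on the whole ellipse. The ellipse contains $U_{\rho'}$ for some $\rho'\in(0,1]$ depending only on $\rho$.

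\textbf{Step 4. Extrapolation.}
The coefficient of $s^j$ in $P$ is
\[
a_j=\sum_{|S|\le j}(-1)^{j-|S|}\binom{n-|S|}{j-|S|}g(\one_S).
\]
So $|a_j|\le2^j\binom nj\max_{|S|\le j}|g(\one_S)|$. Apply \eqref{eq:onevar} to $P$ on $U_{\rho'}$, and use $P(1)=g(\one)$ and $\sum_{j\le k}4^j\binom nj\le e^4n^k$. If $\deg g\le k$, use $P(1)=\sum_{j\le k}a_j$ instead.
\end{proof}

Put $a_0=\sqrt{2\log(2d)}$, so that $\PP(\max_lZ_l<a_0)\ge1/2$.

\begin{lemma}[Policies determine scores near a tie]\label{lem:inv}
Let $u,u^\star\in\RR^d$, $i\ne j$ and $\Delta=(u_i-u_j)-(u_i^\star-u_j^\star)$. If $\min\{u_i^\star,u_j^\star\}\ge\max_lu^\star_l-b$, then
\[
\min\{|\Delta|,1\}\le2\,\varphi(a_0+b+1)^{-2}\,\|Q(u)-Q(u^\star)\|_1.
\]
\end{lemma}
\begin{proof}
By symmetry assume $\Delta>0$. Put $v=u-u^\star$, $\theta=\min\{\Delta,1\}/2$ and $S=\{l:v_l>v_j+\theta\}$. Let $Y=u^\star+Z$. If the maximizer of $Y$ is in $S$, so is the maximizer of $Y+v$.

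With $m=\max_lu_l^\star+a_0$, consider the event
\[
Y_j\in[m,m+1],\qquad Y_j-\theta<Y_i<Y_j,\qquad Y_l<m\ \text{ for }l\ne i,j.
\]
Its probability is at least $\frac\theta2\varphi(a_0+b+1)^2$. On this event the maximizer of $Y$ is $j\notin S$. The maximizer of $Y+v$ is in $S$, since every $l\notin S$ has $Y_l+v_l\le Y_j+v_j+\theta<Y_i+v_i$. So $Q(u)$ gives $S$ at least $\frac\theta2\varphi(a_0+b+1)^2$ more mass than $Q(u^\star)$ does. The $\ell_1$ distance is at least twice this amount.
\end{proof}

\subsection{From Average Error to Every Prompt}

\begin{proposition}\label{prop:transfer}
There are $C_0,C_1$, depending only on $\sigma,\rho,B$, such that the following holds. Let $u$ be the score map of a $(\rho,B)$-regular model at length $t$. Let $k=\lceil C_0\log T\rceil$, or let $k\ge1$ bound the degree of $G$ if $G$ is a polynomial. Put
\[
u^\star(x)=-\eta\sum_{s\le t}x_s,\qquad 0<\eta\le\frac1{\sigma\sqrt{\min\{k,t\}}},\qquad \delta(x)=\|Q(u(x))-Q(u^\star(x))\|_1.
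\]
Let $z=0$ or $z\sim\cN(0,\sigma^2I_d)$, and given $z$ let $y_1,\dots,y_t\sim\cN(z,\sigma^2I_d)$ be independent. If $\EE\delta(y)\le(dT)^{-C_1k}$, then $\delta(x)\le T^{-2}$ for every $x\in[-1,1]^{d\times t}$.
\end{proposition}
\begin{proof}
Write $D=dT$, and view prompts as vectors with $n=dt$ entries. The constants $C$ below do not depend on $k$. Fix $x$ and $i\ne j$, and put $f=(u_i-u_j)-(u^\star_i-u^\star_j)$. We show that $|f(x)|\le T^{-3}$.

\textbf{Step 1. Near ties have polynomial probability.}
We have $u^\star(y)\sim\cN(0,v^2I_d)$ with $0<v\le2T$. Consider the event that $u^\star_i(y)$ and $u^\star_j(y)$ lie in $[va_0,va_0+v/(2T)]$ and all other coordinates are below $va_0$. Its probability is at least $\frac12(\varphi(a_0+1)/(2T))^2\ge D^{-C}$. By Gaussian tail bounds, there are therefore $R$ with $1\le R\le C\sqrt{\log D}$ and an event $\cE$ with $\PP(\cE)\ge D^{-C}$ on which
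\[
\|z\|_\infty\le R,\qquad\|y\|_\infty\le R,\qquad\min\{u^\star_i(y),u^\star_j(y)\}\ge\max_lu^\star_l(y)-1.
\]

\textbf{Step 2. A Hamming ball of accurate prompts.}
By Cauchy's estimate, $G$ is $(T^B/\rho)$-Lipschitz on the real cube. So $f$ is $T^C$-Lipschitz in $\ell_\infty$. For each entry choose an interval in $[-1,1]$ of length $r=T^{-C}$ that contains the entry of $x$, with $r$ so small that $|f-f(x)|\le T^{-3}/2$ on the product box. Let $x'$ be uniform on this box, independently of $(z,y)$. For $S\subseteq[n]$, let $y^S$ agree with $x'$ on $S$ and with $y$ elsewhere.

Given $z$ with $\|z\|_\infty\le R$, the density of an entry of $x'$ is at most $K$ times that of the same entry of $y$, where
\[
K=r^{-1}\sigma\sqrt{2\pi}\,e^{(R+1)^2/(2\sigma^2)}\le D^C.
\]
The entries are independent given $z$, so $\EE[\one_\cE\,\delta(y^S)]\le K^{|S|}\EE\delta(y)$. Sum over the at most $(n+1)^k$ sets with $|S|\le k$, and divide by $\PP(\cE)$. This shows that some outcome $(z,y,x')$ in $\cE$ satisfies
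\[
\delta(y^S)\le D^{(C-C_1)k}\qquad\text{for all }|S|\le k.
\]
Fix this outcome.

\textbf{Step 3. The scores are accurate on the ball.}
For $|S|\le k$, at most $\min\{k,t\}$ entries of any one action are replaced. Hence
\[
\|u^\star(y^S)-u^\star(y)\|_\infty\le\eta\min\{k,t\}(R+1)\le C\sqrt{k\log D}.
\]
Lemma~\ref{lem:inv} applies with $b\le C\sqrt{k\log D}$, and $2\varphi(a_0+b+1)^{-2}\le D^{Ck}$. For $C_1$ large, we get $|f(y^S)|\le D^{(C-C_1)k}$ for all $|S|\le k$.

\textbf{Step 4. Extrapolation to $x$.}
Suppose that coordinate $c$ of $E$ reads entry $l(c)$. For $w\in\mathbb C^n$, put
\[
E^w_c=E_c(y)+w_{l(c)}\big(E_c(x')-E_c(y)\big),\qquad y^w_l=y_l+w_l(x'_l-y_l).
\]
Define $g(w)$ by the formula for $f$, evaluating $G$ at $E^w$ and the linear maps $A,u^\star$ at $y^w$. Then $g(\one_S)=f(y^S)$, and $g$ is holomorphic on $U_{\rho/2}^n$. Since $\log d\le T$, we have $R\le C\sqrt T$, and so $|g|\le T^C$ there. Lemma~\ref{lem:ball} gives
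\[
|f(x')|\le T^C\kappa^k+D^{(C-C_1)k},
\]
without the first term in the polynomial case. Choose $C_0$ and $C_1$ so that each term is at most $T^{-3}/4$. Then $|f(x)|\le T^{-3}$.

This holds for every pair $i,j$, so $u(x)-u^\star(x)$ is within $T^{-3}/2$ of a multiple of $\one$ in $\ell_\infty$. Shift invariance and Lemma~\ref{lem:gauss}(c) give $\delta(x)\le\lambda T^{-3}\le T^{-2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Apply Proposition~\ref{prop:transfer} with $\eta=1/(\sigma\sqrt{t+1})$. Pinsker's and Jensen's inequalities give $\EE\delta(y)\le\sqrt{2\err}$, so \eqref{eq:uniform} follows.

\textbf{(1)} Apply Lemma~\ref{lem:ftpl} with $\zeta_t=\sigma\sqrt t$. By \eqref{eq:uniform}, the model loses at most $T^{-2}$ more per round.

For the other parts, let $\LLM[x]$ be the output on the prompt made of $T$ copies of $x\in[-1,1]^d$. Put $\gamma=T/(\sigma\sqrt{T+1})$. By \eqref{eq:uniform}, $\|\LLM[x]-Q(-\gamma x)\|_1\le T^{-2}$. Lemma~\ref{lem:gauss}(b) gives $\langle u,Q(u)\rangle\ge\max_iu_i-\lambda$, and hence
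\begin{equation}\label{eq:greedy}
\langle\LLM[x],x\rangle\le\min_ix_i+\epsilon_0,\qquad\epsilon_0=\lambda/\gamma+T^{-2}=O\big(\sqrt{(\log d)/T}\big).
\end{equation}

\textbf{(2)} For $t\ge2$, play $\LLM[\ell_{t-1}]$. By \eqref{eq:greedy}, round $t$ contributes at most $2\|\ell_t-\ell_{t-1}\|_\infty+\epsilon_0$.

\textbf{(3)} We may assume $d\le T$, and rescale the losses to $[0,1]$. Put $\beta=T^{-2}+2de^{-\gamma^2/4}=O(T^{-2})$. Starting from $\hat L_0=0$, play $\pi_t=\LLM[x_t]$ and set $\hat L_t=\hat L_{t-1}+\hat\ell_t$, where
\[
x_{t,i}=\min\Big\{1,\frac{\hat L_{t-1,i}-\min_j\hat L_{t-1,j}}{\gamma\zeta}\Big\},\qquad
\hat\ell_{t,i}=\frac{\ell_{t,i}\one\{a_t=i\}}{\pi_{t,i}+\beta}.
\]
Let $p_t=Q(-\hat L_{t-1}/\zeta)$. The truncation in $x_t$ changes the perturbed leader only if a truncated action wins. So Lemma~\ref{lem:gauss}(d) gives $\|\pi_t-p_t\|_1\le\beta$.

For $0<q\le1$ we have $q\sqrt{2\log(1/q)}\le2\sqrt{\log T}\max\{q,T^{-2}\}$. During the update, the probability $Q_{a_t}$ decreases from $p_{t,a_t}\le\pi_{t,a_t}+\beta$. Taylor's theorem and Lemma~\ref{lem:gauss}(b) therefore give
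\[
\Phi_\zeta(-\hat L_t)-\Phi_\zeta(-\hat L_{t-1})\le-\langle p_t,\hat\ell_t\rangle+\frac{\sqrt{\log T}}{\zeta(\pi_{t,a_t}+\beta)}.
\]
The last term has conditional mean at most $d\sqrt{\log T}/\zeta$. Also $\EE\hat L_{T,i}\le L_{T,i}$, and, conditionally on the past,
\[
\langle\pi_t,\ell_t\rangle-\EE\langle p_t,\hat\ell_t\rangle=\sum_i\frac{\ell_{t,i}\pi_{t,i}}{\pi_{t,i}+\beta}(\pi_{t,i}+\beta-p_{t,i})\le d\beta.
\]
Summing gives $\EE[\Reg]\le\lambda\zeta+dT\sqrt{\log T}/\zeta+dT\beta$. Take $\zeta^2=dT\sqrt{\log T}/\lambda$.

\textbf{(4)} We may assume $d(V_T+1)<T$. Use blocks of length $\tau=\lceil\sqrt{dT/(V_T+1)}\rceil\in[d,T]$. In each block, play every action once, record the observed losses as $x$, and then play $\LLM[x]$. If the variation within the block is $V$, each later round costs at most $2V+\epsilon_0$ by \eqref{eq:greedy}. The total is at most $4dT/\tau+2\tau V_T+T\epsilon_0$. \qed

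\subsection{Extending Theorem~\ref{thm:main} to Softmax Outputs and Non-Gaussian Data}\label{app:soft}

Let $q$ be any density on $[-1,1]$ with $q\ge q_0>0$, and let $\eta=\sqrt{2(\log d)/T}$. Draw the label $a$ uniformly from $[d]$. Given $a$, the entries of the prompt are independent. Those of action $a$ have density proportional to $q(s)e^{-\eta s}$, and the others have density $q$. By Bayes' rule, the conditional law of the label is $\mathrm{Softmax}(u^\star)$ with $u^\star=-\eta L_t$.

\begin{proposition}
For this distribution, with $\mathrm{Softmax}$ in place of $Q$, every regular model with $\err\le(dT)^{-C\log T}$ has $\Reg\le\sqrt{2T\log d}+1$ on the raw history. Here $C=C(q_0,\rho,B)$.
\end{proposition}
\begin{proof}
We follow the proof of Proposition~\ref{prop:transfer}, with $R=1$ and with $a$ in place of $z$. Note that $\eta\le\sqrt2$.

In Step 1, let $\cE$ be the event that the coordinates of $u^\star(y)$ differ by at most $C\log d$. The tilt moves the mean of an entry by at most $\eta$, so Hoeffding's inequality gives $\PP(\cE)\ge1/2$. Step 2 holds because all conditional densities are at least $q_0e^{-2\eta}$.

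In Step 3, the coordinates of $u^\star(y^S)$ differ by at most $C\log d+6k$. So all entries of $p^\star=\mathrm{Softmax}(u^\star(y^S))$ are at least $D^{-Ck}$. If $p$ is the model's output, then $f(y^S)=\log(p_i/p_i^\star)-\log(p_j/p^\star_j)$. For $C_1$ large this has modulus at most $D^{(C-C_1)k}$.

Step 4 is unchanged, and Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. So the model is within $T^{-2}$ of Hedge on every prompt with entries in $[-1,1]$. Hedge has regret at most $(\log d)/\eta+\eta T/2$ \cite[Theorem 2.2]{cbl}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{lemma}\label{lem:real}
Let $0\le\eta_t\le1/\sigma$, and let $T$ be large in terms of $\sigma$. Some smooth Transformer with one attention block has scores $\tilde u_t$ such that $\EE\|\tilde u_t+\eta_tL_t\|_2^2\le e^{-T^2/C}$ for all $t$, under either prompt distribution of Proposition~\ref{prop:transfer}.
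\end{lemma}
\begin{proof}
Token $0$ is zero. Token $s\ge1$ holds $\clip(\ell_s/T)$ and spare coordinates equal to zero. Use one head with $J=0$, in which token $t$ puts weight $\sigma\eta_t/T$ on each of the tokens $1,\dots,t$ and the rest on token $0$. Write the result to spare coordinates, and read it out with the factor $-T^2/\sigma$. Then $\tilde u_t=-\eta_t\sum_sT\clip(\ell_s/T)$. The mean squared error is at most $dT^2\sigma^{-2}\EE[X^2\one\{|X|>T\}]$, where $X\sim\cN(0,2\sigma^2)$. Since $d\le e^T$, this is at most $e^{-T^2/C}$.
\end{proof}

Take $\eta_t=1/(\sigma\sqrt{t+1})$, $T_0=\lceil T/8\rceil$ and $k=\lfloor(\log T)/4\rfloor$.

\textbf{Step 1. A trigger statistic.}
For signs $\epsilon_{s,i}\in\{\pm1\}$, let
\[
\xi=\frac1{dT_0}\sum_{s\le T_0}\sum_{i\le d}\epsilon_{s,i}\clip(\ell_{s,i}).
\]
For independent uniform signs and any prompt, Khintchine's inequality gives $\EE_\epsilon\xi^{2k}\le(2k/(dT_0))^k$. This is at most $(dT)^{-k/2}$ for large $T$. So we can fix signs for which $\EE\xi^{2k}\le(dT)^{-k/2}$ under the prompt distribution. Store the summands in further token coordinates. A second head computes $\xi$ when $t\ge T_0$. When $t<T_0$ it attends to token $0$ and returns $0$.

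\textbf{Step 2. A very flat MLP.}
With $c_j=1+j/k$, partial fractions in the variable $e^{-\xi}$ give
\[
q(\xi):=\frac{(1-e^{-\xi})^k}{\prod_{j=1}^k(1+c_je^{-\xi})}=A_0+\sum_{j=1}^k\frac{A_j}{1+c_je^{-\xi}},\qquad
A_j=\frac{(1+c_j)^k}{c_j\prod_{l\ne j}(c_j-c_l)},
\]
with $|A_0|\le1$. We have
\[
\sum_{j=1}^k|A_j|\le\sum_{j=1}^k\frac{3^kk^{k-1}}{(j-1)!\,(k-j)!}=\frac{6^kk^k}{2\,k!}\le\frac{(6e)^k}2 .
\]
The $j$-th fraction is $A_j$ times the sigmoid of $\xi-\log c_j$. So $17^{-k}q$ is an MLP with $k$ units whose norms and biases are at most $1$. Moreover,
\[
|q(\xi)|\le|\tanh(\xi/2)|^k\le|\xi|^k,\qquad q(1)\ge\Big(\frac{e-1}{e+2}\Big)^k\ge3^{-k}.
\]
Let the scores be $u_t=\tilde u_t+T^3\,17^{-k}q(\xi)\,e_1$ for $t\ge T_0$. For $t<T_0$ the same network gives $u_t=\tilde u_t$. The read-out has norm at most $T^4$.

\textbf{Step 3. The error is small.}
Data processing gives $\KL(Q(u^\star)\|Q(u))\le\KL(\cN(u^\star,I)\|\cN(u,I))=\frac12\|u-u^\star\|_2^2$. Thus, for large $T$,
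\[
\err\le e^{-T^2/C}+T^6(dT)^{-k/2}\le(dT)^{-(\log T)/10}.
\]

\textbf{Step 4. The regret is linear.}
Let $\ell_s=\epsilon_s$ for $s\le T_0$, and $\ell_s=(1,-1,\dots,-1)$ afterwards. Then $\xi=1$, and the added score is at least $T^3\,51^{-k}\ge T^2$, while $\|\tilde u_t\|_\infty\le\sqrt T/\sigma$. By Lemma~\ref{lem:gauss}(d), action $1$ has probability at least $1-de^{-T^4/16}\ge3/4$ after round $T_0$. The regret against action $2$ is at least $\frac32(T-T_0)-2T_0\ge T$.

For ReLU, add $T^3\max\{\xi-\frac12,0\}\,e_1$ instead. By Hoeffding's inequality, the signs can be fixed so that $\PP(\xi>1/2)\le e^{-dT_0/8}\le e^{-T/32}$. Then $\err\le e^{-T^2/C}+T^6e^{-T/32}\le e^{-T/40}$, and Step 4 is unchanged. \qed

\subsection{Proof of Theorem~\ref{thm:boot}}\label{app:boot}

Put $n=\min\{T,\lfloor\varepsilon^{-2/(d+2)}/6\rfloor\}$, with $n=T$ if $\varepsilon=0$. If $n=0$, the claimed bound exceeds $2T$ and any length works. Assume $n\ge1$, and put $z_t=\sigma L_{t-1}/T$.

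For the exact model, the bootstrap noise adds to the noise in $Q$. The resulting policy is $p_t=Q(-L_{t-1}/\zeta)$ with $\zeta=T\sqrt{2n+1}/n$. Since $\sqrt{2T}\le\zeta\le T\sqrt{3/n}$, Lemma~\ref{lem:ftpl} bounds its regret by $3\lambda T/\sqrt n$.

By Bayes' rule, the density of the bootstrapped prompt with respect to the pre-training law is the ratio of the posterior and prior densities at $z_t$. It is at most
\[
(n+1)^{d/2}e^{\|z_t\|_2^2/(2\sigma^2)}\le(e(n+1))^{d/2}\le(6n)^{d/2}.
\]
Pinsker's and Jensen's inequalities give $\|\pi_t-p_t\|_1\le\sqrt{2(6n)^{d/2}\varepsilon}\le\sqrt2\,\varepsilon^{1/(d+2)}$. The claim follows from $n^{-1/2}\le T^{-1/2}+\sqrt{12}\,\varepsilon^{1/(d+2)}$ and $3\sqrt{12}\,\lambda+\sqrt2\le12\lambda$. \qed

\section{Deferred Results and Proofs in Section~\ref{sec:rl}}

\subsection{Proof of Theorem~\ref{thm:rl}}\label{app:rl}

\textbf{Step 1. The minimizer.}
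This step is the quadratic hedging argument of \cite{fs}. The terms $\langle\pi_t,\ell_t\rangle$ are martingale differences with variances $\EE\|\pi_t\|_2^2$. The conditional law of $I=\arg\min_iL_{T,i}$ given $\ell_{1:t-1}$ is $\pi_t^\circ$. Gaussian integration by parts in $\ell_t$ gives
\[
\EE\big[\langle\pi_t,\ell_t\rangle\min_iL_{T,i}\big]=\EE\,\pi_{t,I}=\EE\langle\pi_t,\pi_t^\circ\rangle.
\]
Hence $\cL=\sum_t\EE\big[\|\pi_t\|_2^2-2\langle\pi_t,\pi_t^\circ\rangle\big]+\EE(\min_iL_{T,i})^2$. Completing the square proves the identity.

\textbf{Step 2. Transfer.}
Apply Proposition~\ref{prop:transfer} with $z=0$, $\sigma=1$ and $\eta=1/\sqrt{T-t}$, at every length $t$ with $1\le t\le T-k$. Step 1 gives $\EE\delta(y)\le\sqrt{d(\cL-\cL^\star)}$. Also $\pi_1=\pi_1^\circ$. So on every sequence, the model's regret exceeds that of $\pi^\circ$ by at most $1+2k\le C\log T$. It remains to bound the regret of $\pi^\circ$.

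\textbf{Step 3. Two Hessian bounds.}
Let $\|\ell\|_\infty\le1$. By Lemma~\ref{lem:gauss}(a),
\[
\ell^\top H\ell=\sum_i\ell_i^2H_{ii}-\int F\Big(\sum_i\ell_ir_i\Big)^2+\int F\sum_i\ell_i^2r_i^2\le\Gamma+\int F\sum_ir_i^2.
\]
The function $F\sum_ir_i$ is the density of $Y=\max_i(x_i+Z_i)$. If $x_j$ is the largest coordinate, then $r_i\le r_j$ for all $i$, because $\varphi/\Psi$ is decreasing. Also $Y-x_j\ge Z_j$. So the last integral is at most $\EE(\varphi/\Psi)(Y-x_j)\le\EE(\varphi/\Psi)(Z_1)<\infty$, and
\begin{equation}\label{eq:hess}
\ell^\top H\ell\le\Gamma+C.
\end{equation}
Next, shift $x$ so that $\max_ix_i=0$, which does not change $x^\top Hx$. By Lemma~\ref{lem:gauss}(a,b,d),
\[
x^\top Hx=\sum_{i<j}|H_{ij}|(x_i-x_j)^2\le\sum_ix_i^2H_{ii}\le4\sqrt2\sum_iQ_i\log^{3/2}(1/Q_i)\le C\lambda^3.
\]
The last step is Jensen's inequality for the concave function $(1+\log s)^{3/2}$ on $[1,\infty)$. By Lemma~\ref{lem:gauss}(b), $\nabla\Gamma=-Hx$. Cauchy--Schwarz in the form $H$, together with Lemma~\ref{lem:gauss}(c), now gives
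\begin{equation}\label{eq:gamma}
\|\nabla\Gamma\|_1\le C\lambda^2,\qquad 0\le\partial_\zeta\Gamma(x/\zeta)\le C\lambda^3/\zeta.
\end{equation}

\textbf{Step 4. The regret of $\pi^\circ$.}
Write $\tau=T-t+1$. By telescoping, $\Reg=\Phi_{\sqrt T}(0)+\sum_t(X_t-Y_t)$, where
\[
X_t=\Phi_{\sqrt\tau}(-L_t)-\Phi_{\sqrt\tau}(-L_{t-1})+\langle\pi^\circ_t,\ell_t\rangle,\qquad
Y_t=\int_{\sqrt{\tau-1}}^{\sqrt\tau}\Gamma(-L_t/\zeta)\,d\zeta .
\]
We always have $X_t\le\lambda/\sqrt\tau$ and $Y_t\ge0$. So the rounds with $\tau\le\lambda^2$ contribute at most $2\lambda^2$.

If $\tau>\lambda^2$, then $\tau\ge2$. Put $w=\Gamma(-L_t/\sqrt\tau)$. Taylor's theorem, \eqref{eq:hess} and \eqref{eq:gamma} give
\[
X_t\le\frac{w+C+C\lambda^2/\sqrt\tau}{2\sqrt\tau},\qquad Y_t\ge\frac w{2\sqrt\tau}-\frac{C\lambda^3}{\tau^{3/2}}.
\]
Hence $X_t-Y_t\le C/\sqrt\tau+C\lambda^2/\tau$. Summing, and using $\Phi_{\sqrt T}(0)\le\lambda\sqrt T$, we obtain $\Reg\le\lambda\sqrt T+C(\sqrt T+\lambda^2\log T)$. \qed

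\paragraph{Sharpness.}
In Appendix~\ref{app:lower}, take $\sigma=1$ and $\eta_t=1/\sqrt{T-t}$ for $t<T$. By Step 1 and Lemma~\ref{lem:gauss}(c), $\cL-\cL^\star\le8T^2\max_{t<T}\EE\|u_t+\eta_tL_t\|_2^2$. For large $T$, both error bounds of that proof absorb this polynomial factor.

\subsection{Proof of Corollary~\ref{cor:samples}}

We first show that the loss $m_\theta$ of one sample is $\Lambda$-Lipschitz in $\theta$, where $\EE\Lambda^2\le T^C$. For the cross-entropy, Lemma~\ref{lem:gauss} gives $\|\nabla\log Q_i\|_1=2H_{ii}/Q_i\le2\sqrt{2\log(1/Q_i)}$. Here $Q_i(u)\ge\frac12\varphi(a_0+2\|u\|_\infty+1)$, and $\|u\|_\infty\le T^C$ by Proposition~\ref{prop:reg}. For the regret-loss, put $S=\sum_t\|\ell_t\|_\infty$. Then $|\Reg|\le2S$, so Lemma~\ref{lem:gauss}(c) allows $\Lambda=8\lambda T^BS^2$.

Let $\theta_0$ be the model of Lemma~\ref{lem:real}. Its excess population loss is at most $e^{-T^2/C}$. The population loss of an empirical minimizer exceeds that of $\theta_0$ by at most
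\[
\Xi=\sup_\theta\,(\EE-\hat\EE)(m_\theta-m_{\theta_0})\ge0,
\]
where $\hat\EE$ is the sample mean. The $\epsilon$-covering number of $\Theta$ is at most $(1+2/\epsilon)^{d_\theta}$. So symmetrization and Dudley's entropy integral \cite[Chapters 4 and 5]{wain} give $\EE\,\Xi\le T^C\sqrt{d_\theta/N_T}$. By Markov's inequality, with probability at least $1-\delta$ the excess population loss is at most
\[
e^{-T^2/C}+\delta^{-1}T^C\sqrt{d_\theta/N_T}.
\]
Since $\log(dT)\le2T$, this is below the thresholds of Theorems~\ref{thm:main} and~\ref{thm:rl} for the stated $T$ and $N_T$. For pre-training, the summed excess cross-entropy is at least $\err$, which completes the proof. \qed

\end{document}
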